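# The Profit–Delay Exponent of Demand-Blind Pricing with Two Hidden Demand States

Claude

*Autonomous unpublished manuscript*

**Abstract—** An access point (AP) sells packet transmission at posted prices, and its demand is modulated by a Markov chain that it cannot see. We ask how fast its profit approaches the best blind profit as the allowed average backlog $D$ grows. We assume finitely many prices and user types, integer demands, positive transition and emission probabilities, and no transmission cost. We also assume that each slot's user type is revealed after the slot, whatever the price.

For two hidden states, with a chain that has memory and types that are informative about it, we prove that the least loss is $D^{-(1+1/d)+o(1)}$. This holds for almost every binding capacity at which the static profit curve is not locally linear. Here $d$ is the fractal dimension of the law of the AP's belief. If the belief updates have disjoint ranges, the exponent equals $1+\chi/h$, where $h$ is the entropy rate of the types and $\chi$ is the rate at which the belief forgets the past. Every exponent in $(2,\infty)$ occurs with only two prices and two types. The converse covers all history-dependent policies, and the matching algorithm needs no knowledge of the Markov model. For any number of hidden states, the algorithm attains an exponent of at least $1+\max(1,\chi/h)$ at almost every binding capacity.

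**Index Terms—** Pricing, Queueing, Hidden Markov Model, Delay Tradeoff, Entropy Rate, Blackwell Measure

## I. Introduction

We consider an AP that announces a price in every slot, queues the packets that users send in response, and delivers them over a link of limited capacity. Huang and Neely [1] studied this system when demand depends on a Markov state $M(t)$. They showed that two prices per state suffice for optimal profit, and gave an algorithm whose loss is $O(\log D/D)$ at backlog $D$. Their AP observes $M(t)$. They point out that this information may be costly, and show that it is not needed when demand is a product of a function of the state and a function of the price.

This paper treats blind pricing without the product form. The AP must now infer the state from past traffic. This lowers the attainable profit, as one would expect. We show that it also changes the law by which delay buys profit.

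That law is well understood when the state is visible. With smoothly curved costs the optimal loss is of order $1/D^2$, up to logarithms, as shown in [2], [3] for energy and in [4] for pricing. With finitely many states and actions the static problem is a linear program. Outside degenerate cases, a backlog polylogarithmic in the inverse loss is then enough [5], [6]. For a single priced queue, Qu and Varma [7] give matching bounds in the curved and the linear regimes.

Our system is finite, yet it follows neither law. With two hidden states, and for almost every capacity outside the linear pieces of the static problem, the optimal loss is $D^{-(1+1/d)+o(1)}$. The number $d$ is the dimension of Blackwell's measure [8], the stationary law of the AP's belief. Under a separation condition the exponent is

$$1+\frac{\chi}{h}=1+\frac{\text{forgetting rate of the belief}}{\text{entropy rate of the user types}}.$$

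It does not depend on the prices or the demand curves.

The intuition is as follows. To hold its backlog near $D$, the AP must overrule the statically best price in about one slot out of $D$. It should do so when its belief is closest to indifference. One slot in $D$ corresponds to one particular history of about $(\log D)/h$ types. Such a history fixes the belief to within $D^{-\chi/h}$, and this is the cost of each overruling.

Several lines of work are related. The link between local curvature and loss goes back to Berry and Gallager [2]. Whole families of exponents appear in [9], [10], where the local shape of a reward or value distribution is a parameter of the model. Here that shape is produced by inference in a finite model, and we compute it. Utility maximization with partially observed Markov channels is treated in [11], and learning of queue-dependent demand in [12]. Singular functions arise for threshold policies in [13]. The dimension of Blackwell's measure and its relation to $h/\chi$ are studied in [14], and its effect on the size of predictors in [15]. To our knowledge, none of these works connects that dimension with queueing delay.

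Section II gives the model and Section III discusses it. Section IV characterizes the maximum profit and states the main theorems. Section V proves a converse, Section VI gives the algorithm, and Section VII derives the exponents.

## II. Network Model

### A. Arrival Model: The Hidden Demand State

The demand state $M(t)$, $t\in\mathbb Z$, is a stationary Markov chain on a finite set $\mathcal M$ with transition matrix $P$. Given the chain, the user types $Y(t)$ are independent, and $Y(t)=y$ with probability $Q(M(t),y)$. The type set $\mathcal Y$ is finite and has at least two elements. All entries of $P$ and $Q$ are at least some $\epsilon>0$.

In each slot the AP chooses an action $e(t)\in\{1,\dots,N+1\}$. Action $e\le N$ posts the price $p_e$, where $0<p_1<\dots<p_N$. Action $N+1$ closes the AP, and we put $p_{N+1}=0$. The AP then receives
$$R(t)=\rho(Y(t),e(t))\le R_{max}$$
packets and earns $p_{e(t)}R(t)$. Each $\rho(y,e)$ is a nonnegative integer and is nonincreasing in $e$, with $\rho(y,N+1)=0$. No two actions have the same function $\rho(\cdot,e)$.

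For a distribution $b$ on $\mathcal M$, the demand function is
$$F(b,e)=\sum_{m,y}b_mQ(m,y)\rho(y,e).$$
Our assumptions give $F(b,e)-F(b,e+1)\ge\epsilon$.

The AP never sees $M(t)$. It learns $Y(t)$ at the end of slot $t$.

### B. Transmission Model and Queueing Dynamics

The service rate $\mu(t)\in[0,\mu_{max}]$ is a stationary, irreducible, aperiodic finite Markov chain that is independent of demand. It may be constant. Its mean $\mu$ is the *capacity*. Transmission is free. The backlog starts at $U(0)=0$ and satisfies
$$U(t+1)=U(t)-\mu(t)+I(t)+R(t),\qquad I(t)=(\mu(t)-U(t))^+. \tag{1}$$

A *policy* chooses $e(t)$ from the types before slot $t$, the service rates up to slot $t$, and private randomness. Its profit and average backlog are
$$Profit_{av}=\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\{p_{e(t)}R(t)\},\qquad U_{av}=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\{U(t)\}.$$

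### C. The Belief and Other Notation

Let $\mathcal F_t=\sigma(Y(s):s<t)$. The *belief* $b(t)$ is the law of $M(t)$ given $\mathcal F_t$. It obeys
$$b(t+1)=f_{Y(t)}(b(t)),\qquad f_y(b)=\frac{bA_y}{|bA_y|},\qquad A_y=\mathrm{diag}(Q(\cdot,y))\,P,$$
where $|\cdot|$ is the sum of the entries. The law $\beta$ of $b(t)$ is Blackwell's measure.

Below, $C$ and $c$ are positive constants that may depend on the model, but not on $D$ or the policy. Logarithms are natural, and $B(x,r)$ is a closed ball. We use two standard facts, valid for some $\zeta<1$ [16], [17].

- **(F1)** Two beliefs updated with the same $j$ types end within $C\zeta^j$ of each other.
- **(F2)** Let $W$ be a function of the types and service rates from slot $t+j$ on, with $|W|\le1$. Conditioning on the whole system up to slot $t$, including the hidden states, changes $\mathbb E\{W\}$ by at most $C\zeta^j$.

Let $h>0$ be the entropy rate of $Y$. The *forgetting rate* is
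$$\chi=-\lim_{n\to\infty}\frac1n\log\mathrm{diam}\big(\text{range of }f_{Y(-1)}\circ\dots\circ f_{Y(-n)}\big)\in(0,\infty].$$
This diameter is comparable to Birkhoff's contraction coefficient of the corresponding matrix product, which is submultiplicative [16]. By Kingman's theorem the limit exists almost surely and is constant.

## III. Discussion of Model

The arrivals are a case of the demand model of [1]: given $M(t)$ and the price, $R(t)$ is independent of the past. What we remove is the observation of $M(t)$.

The main restriction is that the AP learns the same thing at every price. This needs no side information if $\rho(\cdot,e)$ is one-to-one for each price, because an open AP can then read the type from its arrival count. Section VI-C shows that our exponents are attained using these counts alone.

We do not treat feedback whose information depends on the price, such as a bare buy or no-buy signal. We also leave out the transmission costs of [1]. For more than two hidden states we prove a lower bound on the exponent, but do not determine its value.

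## IV. Characterizing the Maximum Profit and the Delay Exponent

### A. The Maximum Profit

For a shadow price $\theta\in\mathbb R$, define
$$G_b(\theta)=\max_e\,(p_e-\theta)F(b,e),\qquad G(\theta)=\int G_b(\theta)\,\beta(db).$$
The function $G_b$ is convex and piecewise linear, and vanishes for $\theta\ge p_N$. Each of its breakpoints is one of the indifference prices
$$\theta_{ee'}(b)=\frac{p_eF(b,e)-p_{e'}F(b,e')}{F(b,e)-F(b,e')}.$$
These are Lipschitz in $b$, since the denominator has modulus at least $\epsilon$. At a breakpoint the slope of $G_b$ jumps by an amount in $[\epsilon,R_{max}]$.

Let $\nu$ be the measure $G''$, and let $\nu_{ee'}$ be the image of $\beta$ under $\theta_{ee'}$. Then
$$\nu\le R_{max}\sum_{e<e'}\nu_{ee'},\qquad \Pr\{G_{b(t)}\text{ has a breakpoint in }J\}\le\nu(J)/\epsilon \tag{2}$$
for every interval $J$. The *static profit curve* is
$$\Pi(\lambda)=\min_{\theta\ge0}\,[G(\theta)+\theta\lambda],\qquad\lambda\ge0.$$
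It is concave and nondecreasing. By weak duality, an action chosen without seeing $Y(t)$ that yields $\lambda$ packets on average earns at most $\Pi(\lambda)$ on average.

Put $\lambda_0=\nu((0,\infty))$. A capacity $\mu$ is *binding* if $0<\mu<\lambda_0$. It is then *flat* if $\Pi$ is affine near $\mu$, and *curved* otherwise.

For $0<\lambda<\lambda_0$, all minimizers in the definition of $\Pi(\lambda)$ are positive. One of them is
$$\theta(\lambda)=\min\{\theta:\nu((\theta,\infty))\le\lambda\}.$$
The function $\theta(\cdot)$ is nonincreasing and equals $\Pi'$ almost everywhere. It maps Lebesgue measure on $(0,\lambda_0)$ to the restriction of $\nu$ to $(0,\infty)$.

For a binding $\mu$ and small $a>0$, define the *curvature*
$$\Gamma(a)=2\Pi(\mu)-\Pi(\mu+a)-\Pi(\mu-a)=\int_0^a[\theta(\mu-u)-\theta(\mu+u)]\,du. \tag{3}$$
Fix any minimizer $\theta$ for $\Pi(\mu)$, and put
$$r(b,e)=G_b(\theta)-(p_e-\theta)F(b,e),\qquad\Gamma_\pm(a)=\Pi(\mu)\pm\theta a-\Pi(\mu\pm a).$$
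We call $r\ge0$ the *regret*. The functions $\Gamma_\pm$ are convex and nondecreasing, vanish at zero, and add up to $\Gamma$.

***Lemma 1:*** If $\mu$ is binding and $U_{av}<\infty$, then $\mathbb E\{U(T)\}=O(\sqrt T)$ and
$$\Pi(\mu)-Profit_{av}=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\{r(b(t),e(t))+\theta I(t)\}. \tag{4}$$

*Proof:* Since $U(T-j)\ge U(T)-jR_{max}$ and $U(0)=0$, we have $\sum_{t\le T}U(t)\ge U(T)^2/(2R_{max})$. This gives the first claim.

The expected income in slot $t$ is $G(\theta)-\mathbb E\{r(b(t),e(t))\}+\theta\,\mathbb E\{R(t)\}$. Substitute for $R(t)$ from (1), sum over $t$, and use $\Pi(\mu)=G(\theta)+\theta\mu$. ■

So no stable policy earns more than $\Pi(\mu)$, and Theorem 4 below shows that $\Pi(\mu)$ can be approached. We define
$$Loss(D)=\Pi(\mu)-\sup\{Profit_{av}:U_{av}\le D\},\qquad\alpha(\mu)=\lim_{D\to\infty}\frac{\log(1/Loss(D))}{\log D}.$$
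When the limit exists, we call $\alpha(\mu)$ the *delay exponent*.

For the product-form demand of [1], every $\theta_{ee'}$ is constant. Then $\nu$ has finite support, and all but finitely many binding capacities are flat. Curved capacities fill a set of positive measure only when the belief affects which price is best.

### B. The Delay Exponent

When $|\mathcal M|=2$, we identify a belief with its second coordinate. We call the model *separated* if there is a closed interval $J\subset[0,1]$ whose images $f_y(J)$, $y\in\mathcal Y$, are pairwise disjoint subsets of $J$.

***Theorem 1:*** (The Delay Exponent) Suppose that $|\mathcal M|=2$, that $\det P\ne0$, and that the two rows of $Q$ differ.

a) Blackwell's measure has an exact dimension $d\in(0,1]$. For Lebesgue-almost every curved capacity $\mu$,
$$\alpha(\mu)=1+\frac1d.$$

b) If the model is separated, this exponent equals
$$1+\frac\chi h=\frac{\Lambda}{h}-1,\qquad\text{where }\Lambda=\mathbb E\Big\{\log\frac1{|\det A_{Y(0)}|}\Big\}.$$

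c) If the model is separated, every neighborhood of a non-integer curved capacity contains a capacity $\mu'$ with $\alpha(\mu')=1$.

***Theorem 2:*** (Any Number of Hidden States) At a flat capacity, $Loss(D)$ decays faster than every power of $D$. For almost every binding capacity,
$$\liminf_{D\to\infty}\frac{\log(1/Loss(D))}{\log D}\ge1+\max\Big(1,\frac\chi h\Big).$$

The proofs are in Section VII. In both theorems, the upper bounds on the loss are attained with $U(t)\le D$ for all $t$, by an algorithm that does not know $P$ or $Q$.

### C. Example with Two Prices

Let $\mathcal M=\mathcal Y=\{0,1\}$. The state switches with probability $\gamma\in[\frac14,\frac12)$, and the type differs from the state with probability $\eta\in(0,\frac12)$. There is a sale price $p_1=2$ and a regular price $p_2=3$. Type 0 sends 4 packets at the sale price and 1 at the regular price. Type 1 sends 5 and 3.

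If type 1 has predicted probability $q$, the breakpoints of $G_b$ are $3$ and $(5-4q)/(3-q)$. The second lies in $[\frac12,\frac53]$ and is strictly monotone in $q$. Since $\beta$ has no atoms (Lemma 4), every capacity in $(2,4.5)$ is curved.

Put $x=2b-1$ and $\delta=1-2\eta$. The belief updates are
$$x\mapsto(1-2\gamma)\frac{x\pm\delta}{1\pm\delta x}.$$
Because $2(1-2\gamma)<1+\delta^2$, the map with plus signs sends $\delta$ strictly below $\delta$. For $x_0$ slightly less than $\delta$, the two maps therefore send $[-x_0,x_0]$ into $(0,x_0]$ and $[-x_0,0)$. So the model is separated, and for almost every $\mu\in(2,4.5)$,
$$\alpha(\mu)=\frac1h\log\frac1{(1-2\gamma)\,\eta(1-\eta)}-1. \tag{5}$$

For $\gamma=0.4$ and $\eta=0.1$, the bounds $H(Y(1)\mid M(0))\le h\le H(Y(1)\mid Y(0))$ place this exponent between $4.86$ and $4.91$. Yet the exponent is $1$ on a dense subset of $(2,4.5)$. If the AP could see $M(t)$, its static profit curve would be piecewise linear.

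***Corollary 1:*** Every number in $(2,\infty)$ is the delay exponent, for almost every $\mu\in(2,4.5)$, of a system with two states, two types and two prices.

*Proof:* By (F1), $h$ is a locally uniform limit of conditional entropies given finitely many past types. Hence (5) is continuous in $(\gamma,\eta)$. It tends to $\infty$ as $\gamma\to\frac12$. For $\gamma=\frac14$ and $\eta\to\frac12$, it tends to $\log8/\log2-1=2$. ■

## V. A Converse for All Policies

***Theorem 3:*** Let $\mu$ be binding and not an integer. Suppose that some minimizer $\theta$ for $\Pi(\mu)$ satisfies
$$\nu(B(\theta,z))\le Cz^s\quad\text{for all }z>0, \tag{6}$$
with $s>0$. Then there is $c>0$ such that $Loss(D)\ge\Gamma(c/D)$ for all large $D$.

By (2) and (6), the zero-regret action $e^*(t)$ for the belief $b(t)$ is almost surely unique. Let $R^*(t)=\rho(Y(t),e^*(t))$. Since $G$ is differentiable at $\theta$, we have $\mathbb E\{R^*(t)\}=-G'(\theta)=\mu$.

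We first show that these ideal arrivals must fluctuate. The argument combines Gordin's martingale approximation [18] with an eigenvalue obstruction familiar from bounded remainder sets [19].

***Lemma 2:*** Let $S_n=\sum_{t=0}^{n-1}(R^*(t)-\mu)$. Under the hypotheses of Theorem 3, there is $c_0>0$ such that $\mathbb E\{S_n^+\}=\mathbb E\{S_n^-\}\ge c_0\sqrt n$ for all large $n$.

*Proof:* Put $X(t)=R^*(t)-\mu$. Suppose that $G_{b(t)}$ has no breakpoint in $B(\theta,z)$. Then $e^*(t)$ is also optimal at the shadow prices $\theta\pm z$, so every other action has regret at least $\epsilon z$.

Take $z=C\zeta^j$ with $C$ large. By (F1), the optimal action is then unchanged if the belief is computed from the last $j$ types only. By (2) and (6), $X(t)$ therefore equals a bounded function of $Y(t-j),\dots,Y(t)$, except on an event of probability $O(\zeta^{sj})$.

Take $j=\lfloor n/2\rfloor$ and apply (F2). This shows that $\|\mathbb E\{X(n)\mid\mathcal F_0\}\|_2$ decays exponentially in $n$. Hence
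$$g(t)=\sum_{n\ge0}\mathbb E\{X(t+n)\mid\mathcal F_t\}$$
converges in $L^2$, and $\xi(t)=X(t)+g(t+1)-g(t)$ is a stationary ergodic martingale difference sequence.

Suppose that $\xi=0$ almost surely. As $R^*(t)$ is an integer,
$$e^{2\pi ig(t+1)}=e^{2\pi i\mu}\,e^{2\pi ig(t)}.$$
The shift of $Y$ then has the eigenvalue $e^{2\pi i\mu}\ne1$. This is impossible, because $Y$ is mixing by (F2).

Thus $\sigma^2=\mathbb E\{\xi(0)^2\}>0$. By the martingale central limit theorem [18], $S_n/\sqrt n$ converges in law to $N(0,\sigma^2)$. Therefore $\liminf\mathbb E|S_n|/\sqrt n>0$, and the claim follows from $\mathbb E\{S_n\}=0$. ■

*Proof:* (Theorem 3) Take any policy with $U_{av}\le D$. Let $S=\sum(R^*(u)-\mu(u))$, where sums run over $t\le u<t+n$. Service is independent of demand, so Jensen's inequality and Lemma 2 give $\mathbb E\{S^\pm\}\ge c_0\sqrt n$. From (1),
$$S^+\le U(t+n)+\sum(R^*(u)-R(u))^+,$$
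$$S^-\le U(t)+\sum\big[(R(u)-R^*(u))^++I(u)\big].$$

Let $\bar u_+$, $\bar u_-$ and $\bar I$ be the averages over $0\le t<T$ of $\mathbb E\{(R-R^*)^+\}$, $\mathbb E\{(R^*-R)^+\}$ and $\mathbb E\{I\}$. Choose $n=\lceil(2D/c_0)^2\rceil$, and average the two inequalities over $t<T$. As $T\to\infty$, we obtain
$$\bar u_-\ge c/D-o(1),\qquad\bar u_++\bar I\ge c/D-o(1). \tag{7}$$

Next we bound the cost of these deviations. Consider the actions $e^\uparrow=\min(e,e^*)$ and $e^\downarrow=\max(e,e^*)$ in slot $t$. One of them is $e$ and the other is $e^*$, so
$$r(b,e)=r(b,e^\uparrow)+r(b,e^\downarrow).$$
Since $\rho$ is monotone in the action, $e^\uparrow$ yields $\mu+u_+$ packets on average, where $u_+=\mathbb E\{(R-R^*)^+\}$. Its mean income is at most $\Pi(\mu+u_+)$, so its mean regret is at least $\Gamma_+(u_+)$. Likewise, the mean regret of $e^\downarrow$ is at least $\Gamma_-(u_-)$, where $u_-=\mathbb E\{(R^*-R)^+\}$.

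By convexity, the average in (4) is at least
$$\Gamma_-(\bar u_-)+\Gamma_+(\bar u_+)+\theta\bar I\ \ge\ \Gamma_-(\bar u_-)+\Gamma_+(\bar u_++\bar I).$$
The last step holds because $\Pi$ is nondecreasing, so that $\Gamma_+$ has slope at most $\theta$. Now apply (7). ■

## VI. Achieving the Maximum Profit

The Blind Table Pricing Algorithm (BTPA) uses the buffer partitioning idea of [2]. It pushes the backlog up when the backlog is low, and down when it is high. It knows $\rho$, the prices and $\mu$, but not $P$ or $Q$. Given $D$, set
$$k=\lceil(\log D)^2\rceil,\qquad a=k^4/D,\qquad\tau=D/3.$$
A *table* $\phi(e\mid w)$ gives a distribution on actions for each window $w\in\mathcal Y^k$.

**Learning:** Epoch $i$ starts at slot $t_i=2^i$. At that time, compute the empirical law $\hat P(w,y)$ of the blocks of $k+1$ consecutive types seen since slot $0$. For each sign, let $\phi_\pm$ solve the linear program
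$$\begin{aligned}\text{Max:}\quad&\sum_{w,y,e}\hat P(w,y)\,\phi(e\mid w)\,p_e\,\rho(y,e)\\ \text{s.t.}\quad&\sum_{w,y,e}\hat P(w,y)\,\phi(e\mid w)\,\rho(y,e)=\mu\pm a.\end{aligned} \tag{8}$$
If there are too few data or the program is infeasible, use any table.

**Admission Control:** In slot $t$, draw actions $e_+(t)$ and $e_-(t)$ from the two tables, using the last $k$ types as the window. Play $e_+(t)$ if $U(t)<\tau$. Play $e_-(t)$ if $\tau\le U(t)<2\tau$. Close if $U(t)\ge2\tau$.

### A. Performance Results

***Theorem 4:*** Let $\mu$ be binding and let $A>0$. For all large $D$, BTPA keeps $U(t)\le D$ for all $t$ and achieves
$$Profit_{av}\ge\Pi(\mu)-\Gamma(k^4/D)-D^{-A}.$$

The theorem concerns long-run averages. We make no claim about convergence time or computational cost.

### B. Proof of Performance

The closing rule gives $U(t)\le2\tau+R_{max}\le D$. It remains to bound the right side of (4).

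*Step 1: The tables.* Call an epoch *good* if $\hat P$ is within $\zeta^k$ of the true block law in $\ell^1$. By the ergodic theorem, the probability that epoch $i$ is good tends to one. The terms of (4) are bounded, so it suffices to consider good epochs.

The dual function of (8) at rate $\lambda$ is $\hat G(\theta')+\theta'\lambda$, where
$$\hat G(\theta')=\sum_w\max_e\,(p_e-\theta')\sum_y\hat P(w,y)\rho(y,e).$$
By (F1), $|\hat G-G|\le C\zeta^k$ on $[0,p_N+1]$ in a good epoch. For $\lambda$ near $\mu$, the value of $G(\theta')+\theta'\lambda$ at either end of this interval exceeds $\Pi(\lambda)$ by a fixed margin. The convex dual function therefore attains its minimum over $\mathbb R$ inside the interval.

By linear programming duality, (8) is feasible and has value $\Pi(\mu\pm a)+O(\zeta^k)$. Under the true stationary law, the table $\phi_\pm$ thus has mean arrival rate $\mu\pm a+O(\zeta^k)$ and mean regret $\Gamma_\pm(a)+O(\zeta^k)$.

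*Step 2: Concentration.* Condition on the whole system up to the start of a good epoch. This fixes the tables. Let
$$X_\pm(t)=\rho(Y(t),e_\pm(t))-\mu(t),$$
with stationary means $x_\pm$. For large $D$, we have $x_+\ge a/2$ and $x_-\le-a/2$.

Let $\mathcal G_t$ be the full history at the start of slot $t$, including the hidden states. Keeping the tables fixed for all later slots, put
$$g_\pm(t)=\sum_{j\ge0}\big(\mathbb E\{X_\pm(t+j)\mid\mathcal G_t\}-x_\pm\big).$$
By (F2), $|g_\pm|\le Ck$. Hence $X_\pm(t)-x_\pm+g_\pm(t+1)-g_\pm(t)$ is a martingale difference bounded by $Ck$. By Azuma's inequality, a sum of $n$ consecutive terms $X_\pm-x_\pm$ has modulus at least $z\ge\tau/2$ with probability at most $2\exp(-z^2/(Cnk^2))$.

Fix $t$ and $z\ge\tau/2$. Consider the event that, for some $n$, the sum of $X_+$ over the $n$ slots before $t$ is at most $-z$, or the sum of $X_-$ over those slots is at least $z$. Only slots in the current epoch are counted. This event has probability at most
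$$\sum_{n\ge1}4\exp\Big(-\frac{(z+an/2)^2}{Cnk^2}\Big)\le C\,\frac{k^2}{a^2}\exp\Big(-\frac{az}{Ck^2}\Big). \tag{9}$$
For $z=\tau/2$ this is at most $CD^2e^{-k^2/C}$, which decays faster than every power of $D$.

*Step 3: Idling and closing.* Suppose that $I(t)>0$, so that $U(t)<\mu_{max}$. Let $s<t$ be the last slot of the epoch with $U(s)\ge\tau$. The AP plays $e_+$ between $s$ and $t$, and $U(s+1)\ge\tau-\mu_{max}$. By (1),
$$\sum_{s<u<t}X_+(u)\le2\mu_{max}-\tau\le-\tau/2.$$
If there is no such $s$, then $\sum_{t_i\le u<t}X_+(u)<\mu_{max}$. The probability of this tends to zero as $t-t_i\to\infty$.

Suppose instead that $U(t)\ge2\tau$. Let $s<t$ be the last slot of the epoch with $U(s)<\tau$. Between $s$ and $t$ the link never idles, and the AP plays $e_-$ or closes. Hence
$$\sum_{s<u<t}X_-(u)\ge\tau-R_{max}\ge\tau/2.$$
If there is no such $s$, then $\sum_{t_i\le u<t}X_-(u)\ge-D$. Again the probability tends to zero as $t-t_i\to\infty$.

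By (9), the long-run expected fraction of slots with idling or forced closing is at most $CD^2e^{-k^2/C}$.

*Step 4: Regret.* In every slot,
$$r(b,e)\le r(b,e_+)+r(b,e_-)+C\,\mathbf 1\{U\ge2\tau\}.$$
By (F1) and (F2), the conditional means of the first two terms converge to their stationary values as $t-t_i\to\infty$. The convergence is uniform over tables. Steps 1 and 3 now bound (4) by
$$\Gamma(a)+C\zeta^k+CD^2e^{-k^2/C}.$$
For large $D$, the last two terms add up to less than $D^{-A}$. ■

### C. Pricing from Arrival Counts Alone

Suppose that $\rho(\cdot,e)$ is one-to-one for every $e\le N$, and that the AP knows $P$ and $Q$ but observes no types directly. Let $\lambda_N=\int F(b,N)\,\beta(db)$. The curve $\Pi$ is linear on $[0,\lambda_N]$, so the remaining case of interest is $\lambda_N<\mu<\lambda_0$.

Run BTPA with the true block law, in a single epoch, and with no forced closing. For large $D$, the dual function of (8) is strictly increasing just to the left of $p_N$, where its slope is $\mu\pm a-\lambda_N$. Its minimizers therefore lie below $p_N$, where closing is strictly suboptimal. So the tables never close, and the AP reads every type from its arrivals.

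The argument of Step 3 bounds $\Pr\{U(t)\ge\tau+R_{max}+z\}$ by (9). Integrating over $z\ge\tau/2$ gives $U_{av}\le D$. The profit bound is unchanged. Theorem 3 applies to this less informed AP as well, so it has the same exponents on this range of capacities.

## VII. The Curvature of the Profit Curve

Theorems 3 and 4 reduce the problem to the behavior of $\Gamma(a)$ as $a\to0$.

### A. An Upper Bound from Coverings

***Lemma 3:*** Let $d'>0$. Suppose that $d'>1$, or that $\beta$ is carried by countably many sets of upper box dimension less than $d'$. Then $\Gamma(a)=O(a^{1+1/d'})$ for almost every binding capacity.

*Proof:* In either case, $\nu$ is carried by countably many compact sets of upper box dimension less than $d'$. If $d'>1$, take a bounded interval. Otherwise use (2), and take the closures of the images of the given sets under the Lipschitz maps $\theta_{ee'}$.

Fix one such set $S$. For some $d''<d'$, it is covered by $O(2^{nd''})$ intervals of length $2^{-n}$. The preimage of each under the monotone map $\theta(\cdot)$ is an interval of capacities.

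Put $a_n=2^{-nd'}$. The capacities within $a_n$ of an endpoint of one of these preimages have total measure $O(2^{n(d''-d')})$, which is summable. By the Borel–Cantelli lemma, almost every $\mu$ with $\theta(\mu)\in S$ satisfies
$$\theta(\mu-a_n)-\theta(\mu+a_n)\le2^{-n}=a_n^{1/d'}$$
for all large $n$. The claim follows from (3) and monotonicity. ■

*Proof:* (Theorem 2) At a flat capacity, $\Gamma(a)=0$ for small $a$, so Theorem 4 gives the first claim.

For the second, fix $h'>h$ and $0<\chi'<\chi$. Let $\Omega_K$ be the set of pasts with the following two properties for all $n\ge K$:

- The word formed by the last $n$ types has probability at least $e^{-nh'}$.
- The corresponding composition of belief updates has a range of diameter at most $e^{-n\chi'}$.

By the Shannon–McMillan–Breiman theorem and the definition of $\chi$, the union of the $\Omega_K$ has probability one. The beliefs arising from $\Omega_K$ are covered by at most $e^{nh'}$ sets of diameter at most $e^{-n\chi'}$. They therefore form a set of upper box dimension at most $h'/\chi'$.

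Lemma 3 thus applies for every $d'>\min(1,h/\chi)$. Combine it with Theorem 4, and let $d'$ decrease to $\min(1,h/\chi)$ along a sequence. ■

### B. The Dimension of Blackwell's Measure

We use the following case of a theorem of Feng and Hu [20, Theorem 2.8]. Take finitely many contracting $C^1$ diffeomorphisms of the real line onto their images, and a stationary ergodic sequence $\omega_1,\omega_2,\dots$ of their indices. Then the law $m$ of $\lim_n f_{\omega_1}\circ\dots\circ f_{\omega_n}(0)$ is *exact dimensional*. That is, there is a constant $d$ such that
$$\lim_{z\to0}\frac{\log m(B(x,z))}{\log z}=d\quad\text{for }m\text{-almost every }x.$$

The next lemma collects facts of a kind known for Blackwell's measure (see [14]). We include the short proofs.

***Lemma 4:*** Under the hypotheses of Theorem 1, $\beta$ has no atoms and is exact dimensional, with $d\in(0,1]$. Moreover, $\chi=\Lambda-2h$. If the model is separated, then $d=h/\chi$ and the support of $\beta$ is nowhere dense.

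*Proof:* In log-odds coordinates, $f_y$ has the form
$$x\mapsto\log\frac{P_{12}+P_{22}e^{x+s_y}}{P_{11}+P_{21}e^{x+s_y}},$$
where $s_y$ is the log-likelihood ratio of type $y$. Its derivative never vanishes, and its modulus is bounded by a constant less than one. The cited theorem applies with $\omega_n=Y(-n)$. The change of coordinates is bi-Lipschitz on the support, so $\beta$ is exact dimensional, with $d\le1$.

*Positivity of $d$.* Choose $y,y'$ with $s_y\ne s_{y'}$. The maps $f_y$ and $f_{y'}$ differ at every interior point, so their fixed points differ. For some $l$, the ranges of their $l$-fold iterates are then at a distance $\delta_0>0$.

Fix an interval $J'$, and reveal $Y(-1),Y(-2),\dots$ in blocks of length $l$. After $i$ blocks, $b(0)\in J'$ holds exactly when $b(-il)$ lies in a known interval. That interval has length at most $C^{il}|J'|$, because the derivatives of the $f_y$ are bounded away from zero on $[0,1]$.

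As long as this length is less than $\delta_0$, one of the two blocks $(y,\dots,y)$ and $(y',\dots,y')$ would rule out $b(0)\in J'$. That block comes next with conditional probability at least $\epsilon^l$. Hence $\beta(J')\le C|J'|^s$ for some $s>0$. So $\beta$ has no atoms, and $d\ge s$.

*The forgetting rate.* Let $A=A_{Y(-n)}\cdots A_{Y(-1)}$, and let $f$ be the corresponding composition of updates. Direct calculation gives
$$|f(b)-f(b')|=\frac{|\det A|\,|b-b'|}{|bA|\,|b'A|}. \tag{10}$$
For every $b$, the number $|bA|$ is within a factor $\epsilon^{-2}$ of the probability of the word $Y(-n),\dots,Y(-1)$. That probability is $e^{-nh+o(n)}$ almost surely. Also $|\det A|=e^{-n\Lambda+o(n)}$ by the ergodic theorem. Thus $\chi=\Lambda-2h$.

*The separated case.* The measure $\beta$ is supported in $J$. Put $J_n=f(J)$. By disjointness, $\beta(J_n)$ is the probability of the word, namely $e^{-nh+o(n)}$. By (10), $|J_n|=e^{-n\chi+o(n)}$, and all compositions have uniformly bounded distortion.

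The gaps between the intervals $f_y(J)$ therefore keep $J_n$ at distance at least $c|J_n|$ from the rest of the support. It follows that
$$\beta\big(B(b(0),c|J_n|/2)\big)\le\beta(J_n)\le\beta\big(B(b(0),|J_n|)\big),$$
which gives $d=h/\chi$. Finally, the intervals $f(J)$ over all words of length $n$ cover the support. They shrink uniformly, and each contains a gap. So the support is nowhere dense. ■

### C. Proof of Theorem 1

*Part (a), achievability.* Fix $d''>d$. By Lemma 4, the sets
$$\{b:\beta(B(b,z))\ge z^{d''}\text{ for all }z\le1/K\},\qquad K=1,2,\dots,$$
carry $\beta$. Counting disjoint balls shows that each has upper box dimension at most $d''$. Lemma 3 and Theorem 4 then give
$$Loss(D)\le D^{-1-1/d+o(1)}$$
for almost every binding capacity.

*Part (a), converse.* Each $\theta_{ee'}$ is a fractional linear function with no pole in $[0,1]$. It is therefore constant or bi-Lipschitz. In the first case $\nu_{ee'}$ is a single atom. In the second it is exact dimensional with dimension $d$.

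In the second case, the differentiation theorem for Radon measures [21, Theorem 2.12] shows that
$$\frac{\nu(B(\theta,z))}{\nu_{ee'}(B(\theta,z))}$$
has a finite limit as $z\to0$, for $\nu_{ee'}$-almost every $\theta$. Together with (2), this shows that $\nu$-almost every $\theta$ that is not an atom of $\nu$ satisfies (6) for every $s<d$.

If $\mu$ is curved and $\theta(\mu)$ is an atom, then $\mu$ is an endpoint of the interval on which $\theta(\cdot)$ takes that value. There are only countably many such $\mu$. Since $\theta(\cdot)$ maps Lebesgue measure to $\nu$, almost every curved capacity is a non-integer for which $\theta(\mu)$ satisfies (6) for every $s<d$.

Fix such a capacity and a small $u>0$, and put $z=\theta(\mu-u)-\theta(\mu+u)$. The ball $B(\theta(\mu),z)$ contains the image of $[\mu-u,\mu+u]$, so its $\nu$-measure is at least $2u$. By (6), $z\ge cu^{1/s}$. By (3), $\Gamma(a)\ge ca^{1+1/s}$.

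Theorem 3 now gives $Loss(D)\ge cD^{-1-1/s}$. Letting $s\uparrow d$ proves part (a).

*Part (b).* This follows from part (a) and Lemma 4.

*Part (c).* Let $\mu$ be a non-integer curved capacity. Take $u>0$ so small that $[\mu-u,\mu+u]$ lies in $(0,\lambda_0)$ and contains no integer. Since $\mu$ is curved, $\theta(\mu+u)<\theta(\mu-u)$.

By (2) and Lemma 4, the support of $\nu$ is nowhere dense. So there is an interval $(\theta_1,\theta_2)$ between these two values with $\nu$-measure zero. Put $\mu'=\nu((\theta_1,\infty))$, which lies in $[\mu-u,\mu+u]$.

Every point of $[\theta_1,\theta_2]$ is a minimizer for $\Pi(\mu')$, and the midpoint satisfies (6). At the capacity $\mu'$ we thus have
$$(\theta_2-\theta_1)\,a\le\Gamma(a)\le p_N\,a.$$
Theorems 3 and 4 give $c/D\le Loss(D)\le C(\log D)^8/D$. Hence $\alpha(\mu')=1$. ■
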